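# A Short Proof of the Rate Minimaxity of the Lasso and Dantzig Selector in ℓ_r Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ye and Zhang (2010) that the Lasso and Dantzig selector are rate minimax for the $\ell_q$ loss in $\ell_r$ balls, with their design conditions and constants. The lower bound follows from one change of measure. For the upper bound, we shift the true coefficient vector by the Lasso fit to the noise. The shifted vector is always feasible for the Dantzig selector, and a symmetry argument shows that the shift is small for every design. One cone argument then covers both estimators, both penalty regimes, and both the risk and the quantiles. It also covers $q>2$ at penalty levels of smaller order than the universal one, which they left open. One of their sufficient conditions fails when $q=1>r$, as we show by an example.

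**Keywords:** Lasso, Dantzig selector, minimax, oracle inequality, cone invertibility, Gaussian concentration

## 1. Introduction

Regularization by the $\ell_1$ norm is a standard way to fit a linear model with many variables. Its analysis is easy when the penalty level exceeds every correlation between the noise and a design vector. Minimax theory needs more. A risk bound must account for the samples in which this fails, and at the optimal penalty level such samples can be typical.

Given $y\in\mathbb R^n$ and $X=(x_1,\ldots,x_p)\in\mathbb R^{n\times p}$, the Lasso (Tibshirani, 1996) and the Dantzig selector (Candès and Tao, 2007) are

$$\widehat\beta^{(L)}\in\arg\min_v\big\{\|y-Xv\|^2/(2n)+\lambda\|v\|_1\big\},\tag{1}$$

$$\widehat\beta^{(D)}\in\arg\min_v\big\{\|v\|_1:\|X'(y-Xv)/n\|_\infty\le\lambda\big\}.\tag{2}$$

Error bounds for these estimators were obtained by Candès and Tao (2007), Zhang and Huang (2008) and Bickel, Ritov, and Tsybakov (2009), among others. Ye and Zhang (2010), abbreviated YZ below, proved their rate minimaxity in $\ell_r$ balls. That result has three parts. Their Theorem 1 is a lower bound for all designs, deduced from a Bayes risk calculation of Donoho and Johnstone (1994). Their Theorem 17 bounds the risk of both estimators above the universal penalty level, with a separate analysis of large noise. Their Theorem 19 bounds the loss quantiles of the Lasso at smaller penalty levels for $q\le2$, through a second oracle inequality on relaxed cones.

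We prove the lower bound directly and obtain both upper bounds from a single inequality. Beyond elementary convexity and probability, we use only the Prékopa–Leindler inequality. All assertions of the three theorems are recovered, apart from one case of one clause of Theorem 17, which is false (Proposition 9).

Section 2 gives the lower bound. Section 3 gives the oracle inequality and compares it with earlier work. Section 4 deduces rate minimaxity, and Section 5 contains some comments. Proofs are in the appendix.

We write $\|v\|_q$ for the $\ell_q$ norm, $\|v\|=\|v\|_2$, and $\|v\|_0$ for the number of nonzero entries. The operator norm from $\ell_a$ to $\ell_b$ is $\|\cdot\|_{a,b}$. The Gram matrix is $\Sigma=X'X/n$, with submatrices $\Sigma_{A,B}$ and $\Sigma_A=\Sigma_{A,A}$. The relations $a\lesssim b$ and $a\lessapprox b$ mean $a=O(b)$ and $a\le(1+o(1))b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The constants $q,r,\alpha,\xi$ are fixed in all limits. Any measurable solution may be used in (1) and (2).

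## 2. Lower Bounds for All Designs

Under $P_{\beta,X}$,

$$y=X\beta+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I_n),\qquad\|x_j\|^2=n\ \text{ for all }j.\tag{3}$$

Let $\sigma_n=\sigma/\sqrt n$ and $\lambda_{univ}=\sigma_n\sqrt{2\log p}$. The parameter space $\Theta$, its effective dimension $k$ and the minimax penalty level $\lambda_{mm}=t\sigma_n$ are given by

$$\begin{aligned}
r>0:&\quad\Theta=\{\|\beta\|_r\le R\},&&t=\sqrt{2\log(p\sigma_n^r/R^r)},\qquad k=R^r/\lambda_{mm}^r;\\
r=0:&\quad\Theta=\{\|\beta\|_0\le k\},&&t=\sqrt{2\log(p/k)}.
\end{aligned}$$

In both cases

$$pe^{-t^2/2}=kt^r.\tag{4}$$

As in YZ, limits are taken with

$$k\to\infty,\qquad t\to\infty.\tag{5}$$

Then $p/k\to\infty$, $t^2=(2+o(1))\log(p/k)$, and eventually $\lambda_{mm}\le\lambda_{univ}$. The minimax risk is $\mathscr R_q(\Theta;X)=\inf_\delta\sup_{\beta\in\Theta}E_{\beta,X}\|\delta-\beta\|_q^q$, where $\delta$ ranges over all estimators.

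**Theorem 1** *Let $r\ge0$ and $0<q<\infty$, and suppose (5). For every $0<c<1$,*

$$\inf_X\inf_\delta\sup_{\beta\in\Theta}P_{\beta,X}\big\{\|\delta-\beta\|_q^q\ge ck\lambda_{mm}^q\big\}\to1.\tag{6}$$

*Consequently, $\mathscr R_q(\Theta;X)\ge(1+o(1))k\lambda_{mm}^q$ uniformly in $X$.*

**Remark 2** *Theorem 1 of YZ has the same risk bound, and the lower bound $(1-c+o(1))/3^q$ for the probability in (6). Su and Candès (2016) obtained the limit 1 for $(r,q)=(0,2)$ and Gaussian designs. Our proof removes one element from a random support. Given the others, that element is uniformly distributed, a fact which Wang, Wainwright, and Ramchandran (2010) combined with Fano's inequality. We combine it with a truncated likelihood ratio, as in the strong converses of information theory.*

## 3. Oracle Inequalities with a Random Target

We first construct the target, then state the oracle inequality, and then discuss related work.

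### 3.1 The Lasso Fit to the Noise

Fix $\lambda_0=\tau\sigma_n>0$. Let $b$ be the minimizer of $\|\varepsilon-Xv\|^2/(2n)+\lambda_0\|v\|_1$ with the least Euclidean norm. It is an odd Borel function of $\varepsilon$, being the limit of the unique minimizers under a vanishing ridge penalty. Put $\beta^*=\beta+b$. The Karush–Kuhn–Tucker (KKT) conditions for $b$ give

$$\|X'(y-X\beta^*)/n\|_\infty\le\lambda_0\qquad\text{for every }\varepsilon.\tag{7}$$

When $\Sigma=I$, the vector $b$ is soft-thresholded noise. The next theorem shows that the usual tail bound for that case holds for all designs.

**Theorem 3** *Suppose (3) and let $\nu=pe^{-\tau^2/2}$. For all $j$ and $x\ge0$,*

$$P\{|b_j|>x\sigma_n\}\le2\exp(-\tau^2/2-\tau x).\tag{8}$$

*If $\tau^2\ge2$, then also*

$$E\exp(\|b\|_1/\lambda_0)\le\exp(11\nu/\tau^2).\tag{9}$$

### 3.2 One Inequality for Both Estimators

We use two quantities from YZ:

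$$CIF_q^*(\xi,d)=\inf\Big\{\frac{d^{1/q}\|\Sigma u\|_\infty}{\|u\|_q}:0<\|u\|_1\le(1+\xi)\max_{|J|=d}\|u_J\|_1\Big\},\tag{10}$$

$$M_q(\lambda,\rho)=\sup\big\{\|u\|_q:\|\Sigma u\|_\infty\le\lambda,\ \|u\|_1\le\rho\big\}.\tag{11}$$

The function $M_q$ is nondecreasing in each argument, and $M_q(c\lambda,c\rho)=cM_q(\lambda,\rho)$ for $c>0$. The estimator $\widehat\beta$ will be either

$$\widehat\beta^{(D)}\text{ with }\lambda\ge\lambda_0,\ \alpha=0,\qquad\text{or}\qquad\widehat\beta^{(L)}\text{ with }\alpha\lambda\ge\lambda_0,\ 0<\alpha<1.\tag{12}$$

Throughout, $\xi>(1+\alpha)/(1-\alpha)$. For $J\subset\{1,\ldots,p\}$ and $\rho>0$, define

$$\xi^*=\Big(1-\alpha-\frac2{1+\xi}\Big)^{-1},\qquad\Delta=\max\Big\{\frac{2|J|^{1/q}\lambda}{CIF_q^*(\xi,|J|)},\ M_q(2\lambda,2\xi^*\rho)\Big\}.\tag{13}$$

If $J=\emptyset$, take $\xi^*=1/(1-\alpha)$ and omit the first term of the maximum.

**Theorem 4** *Let $1\le q\le\infty$ and $\|\beta_{J^c}\|_1\le\rho$, and suppose (3) and (12). For every $\varepsilon$,*

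$$\|\widehat\beta-\beta\|_q\le(1+\|b\|_1/\rho)\Delta+\|b\|_q.\tag{14}$$

*If $q<\infty$ and $\tau^2\ge2$, then*

$$\big(E_{\beta,X}\|\widehat\beta-\beta\|_q^q\big)^{1/q}\le\Big\{1+\Big(\frac{11\nu}{\tau^2}+q\Big)\frac{\lambda_0}\rho\Big\}\Delta+\frac{q(2\nu)^{1/q}\lambda_0}{\tau^2}.\tag{15}$$

The proof uses only two consequences of (7) for $h=\widehat\beta-\beta^*$:

$$\|\Sigma h\|_\infty\le\lambda+\lambda_0,\qquad(1-\alpha)\|h\|_1\le2\|h_J\|_1+2\|\beta^*_{J^c}\|_1.\tag{16}$$

**Remark 5** *The $\ell_0$ bounds behind Corollary 4 of YZ are the case $b=0$, in which our argument reduces to theirs. Let $J$ be the support of $\beta$ and $\lambda_0=\lambda_{univ}$. With probability at least $1-1/\sqrt{\pi\log p}$, we have $\|X'\varepsilon/n\|_\infty\le\lambda_0$ and so $b=0$. Then (16) gives $(1-\alpha)\|h_{J^c}\|_1\le(1+\alpha)\|h_J\|_1$. For the Lasso, also $h_j(\Sigma h)_j=h_jx_j'\varepsilon/n-\lambda|h_j|\le0$ for $j\notin J$. Hence $\|h\|_q\le|J|^{1/q}(\lambda+\lambda_0)/F$ for $1\le q\le\infty$. Here $F$ is their (sign-restricted) cone invertibility factor, the infimum of $|J|^{1/q}\|\Sigma u\|_\infty/\|u\|_q$ over nonzero $u$ with these cone (and sign) properties.*

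### 3.3 Related Work

The inequalities (16) are of the type used by Candès and Tao (2007) and Bickel, Ritov, and Tsybakov (2009). The step from (16) to (14) is the argument of Theorem 10 of YZ, which already allows an arbitrary target. What we add is the choice $\beta^*=\beta+b$ and Theorem 3.

YZ apply their inequality to the true coefficients, for which (7) may fail. For the risk, they split the sample space into three events and bound the loss on the worst one by their Lemma 21. This introduces growth conditions on $n$ and $p$. For small penalty levels, they use relaxed cones, a second oracle inequality, a shifting inequality and a bound for the maximum of $\binom pd$ chi-squared variables (their Theorem 12, Proposition 15, and Lemmas 20 and 23). Theorem 3 replaces both developments.

Sun and Zhang (2013) also analyzed the Lasso below the universal level. The closest later work we know is Bellec, Lecué, and Tsybakov (2018), who used Gaussian concentration to obtain moment bounds at such levels. They bound the noise process uniformly by a sorted $\ell_1$ norm or a prediction norm, prove an oracle inequality adapted to that bound, and integrate over confidence levels. Their Lasso estimation bounds concern $q\le2$, under a strong restricted eigenvalue condition, with $\lambda>(4+\sqrt2)\sigma_n\sqrt{\log(2ep/k)}$. We also rely on concentration, but need no order statistics, uniform process bound or modified cone. This is why the original constants and the Dantzig selector are retained.

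The fit to pure noise has been studied for other purposes. The null consistency condition of Zhang and Zhang (2012) requires such a fit to vanish. The noise barrier of Bellec (2018) equals $\|Xb\|$ and bounds the prediction error from below. The monotonicity used to prove Theorem 3 is a standard property of proximal maps, and the Gaussian inequality is due to Maurey (1991). We have not seen (8) elsewhere.

## 4. Rate Minimaxity in ℓ_r Balls

We state the main theorem and then specialize it to the conditions of YZ.

### 4.1 Risk and Quantiles

Let $K_q(d)=M_q(d^{-1/q},d^{1-1/q})$. By homogeneity, this is the least constant such that

$$\|u\|_q\le K_q(d)\,d^{1/q}\max\big(\|\Sigma u\|_\infty,\|u\|_1/d\big)\qquad\text{for all }u.\tag{17}$$

For $0<\gamma<1$, let $Q_\gamma(\delta)=\inf\{x:\sup_{\beta\in\Theta}P_{\beta,X}(\|\delta-\beta\|_q^q\ge x)\le\gamma\}$. The minimax quantile $Q_\gamma^*$ is defined in the same way with $\inf_\delta\sup_\beta$ in place of $\sup_\beta$.

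**Theorem 6** *Let $0<r\le1\le q<\infty$. Suppose (5), and (12) with $\lambda_0=\lambda_{mm}$.*

*(i) Let $d\asymp k$ be an integer. Define $\Delta$ by (13) with $\rho=Rd^{1-1/r}$, taking $|J|=d$ if $r<1$ and $J=\emptyset$ if $r=1$. Then, for all designs,*

$$\sup_{\beta\in\Theta}E_{\beta,X}\|\widehat\beta-\beta\|_q^q\lessapprox\Delta^q.\tag{18}$$

*(ii) Suppose that $\lambda\lesssim\lambda_{mm}$ and that, for some integers $s\asymp d\asymp k$,*

$$K_q(d)+I\{r<1\}/CIF_q^*(\xi,s)=O(1).\tag{19}$$

*Then, for every fixed $0<\gamma<1$,*

$$\sup_{\beta\in\Theta}E_{\beta,X}\|\widehat\beta-\beta\|_q^q\asymp\mathscr R_q(\Theta;X)\asymp Q_\gamma(\widehat\beta)\asymp Q_\gamma^*\asymp R^r\lambda_{mm}^{q-r}.\tag{20}$$

Terms carrying the factor $I\{r<1\}$ are omitted when $r=1$. With $s=d=k$ and $\rho=k\lambda_{mm}$, the same proof gives part (ii) for $r=0$, with the rate $k\lambda_{mm}^q$.

### 4.2 Design Conditions and Penalty Levels

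With $A$ and $B$ ranging over disjoint sets of size $d$, put

$$\eta_{q,d}=d^{-1/q}\max_A\|\Sigma_A^{-1}\|_{\infty,q},\qquad\kappa_{q,d}=d^{-1/q}\max_{A,B}\|\Sigma_A^{-1}\Sigma_{A,B}\|_{\infty,q}.$$

YZ use $\kappa_{q,d,d}=\max_A\min_{1\le m\le\infty}\max_Bc_md^{1/m-1/q}\|\Sigma_A^{-1}\Sigma_{A,B}\|_{m,q}$, where $c_m=(1-1/m)^{1-1/m}m^{-1/m}$. This lies between $\kappa_{q,d}/2$ and $\kappa_{q,d}$, because $c_m\ge1/2$, $c_\infty=1$ and $\|\cdot\|_{\infty,q}\le d^{1/m}\|\cdot\|_{m,q}$. Their relaxed factors are

$$\begin{aligned}
CIF^*_{q,relax}&=\inf\big\{d^{1/q-1/2}\|(\Sigma u)_A\|/\|u\|_q:\|u_{J^c}\|_1<\xi d^{1/2}\|u_A\|\big\},\\
M^*_{q,relax}&=\sup\big\{\|u\|_q:\|(\Sigma u)_A\|\le1,\ \|u_{J^c}\|_1\le d^{1/2}\big\},
\end{aligned}$$

where $J\subset A$ and $|J|=s<d=|A|$. We need these only to compare hypotheses.

**Proposition 7** *Let $0<r\le1\le q<\infty$ and $d\asymp k$, and suppose (5). Each of the following conditions implies (19) for some $s\asymp d$.*

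*(a) $K_m(d)=O(1)$ for some fixed $m\ge q$ with $m>1$.*

*(b) $\eta_{q,d}+\kappa_{q,d}=O(1)$, and either $q>1$ or $r=1$.*

*(c) $q\le2$, and the eigenvalues of all $\Sigma_A$ with $|A|=d$ lie in a fixed interval $[c_*,c^*]\subset(0,\infty)$.*

*(d) $q\le2$, and $1/CIF^*_{q,relax}+M^*_{q,relax}=O(1)$ for some $s\asymp d$ with $s<d$.*

**Corollary 8** *Let $0<r\le1\le q<\infty$ and $d\asymp k\to\infty$.*

*(i) Suppose $(\log d)/\log p\le c_0<1$ and $\lambda=\lambda_{univ}/\alpha_0$, with $c_0$ and $0<\alpha_0<1$ fixed. Take $\alpha=0$ for the Dantzig selector and any $\alpha\in[\alpha_0,1)$ for the Lasso. With $\xi^*$ as in Theorem 6 (i),*

$$\frac{\sup_{\beta\in\Theta}E_{\beta,X}\|\widehat\beta-\beta\|_q^q}{R^r\lambda_{mm}^{q-r}}\lessapprox\Big[C_1\max\Big\{\frac{I\{r<1\}}{CIF_q^*(\xi,d)},\ M_q\big(d^{-1/q},\xi^*C_2d^{1-1/q}\big)\Big\}\Big]^q,\tag{21}$$

*where $C_1=2(d/k)^{1/q}/(\alpha_0\sqrt{1-c_0})$ and $C_2=\alpha_0\sqrt{1-c_0}\,(k/d)^{1/r}$. Moreover, (19) implies (20).*

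*(ii) Suppose $t\to\infty$ and $\phi=\max_{|A|=d}\|\Sigma_A\|_{2,2}=O(1)$. Let $\widehat\beta$ be the Lasso with $\lambda=\min\{\lambda_{univ},(1+\epsilon_0)\phi^{1/2}\lambda_{mm}\}/\alpha$, for fixed $\epsilon_0\ge0$ and $0<\alpha<1$. Then (19) implies (20).*

Part (ii), with conditions (c) and (d), contains Theorem 19 of YZ. The restriction $\xi>(1+\alpha)/(1-\alpha)$ is the one used in their proof.

Part (i), with condition (b), gives their Theorem 17, in which our $\alpha$ is called $\alpha_1$ when $r=1$. Their assumption $(\log p)/n=O(1)$ and their two polynomial growth conditions are not needed. They also assert that $\eta_{q,d}+\kappa_{q,d,d}=O(1)$ suffices when $q=1>r$. Their proof makes a factor $(s/(d-s))^{1-1/q}$ small, which requires $q>1$. The next proposition shows that this case must be excluded.

**Proposition 9** *For every $0<r<1$, there are designs and balls with $n=p=d^2$, $k=d\to\infty$ and $\eta_{1,d}+\kappa_{1,d}=O(1)$ such that $\mathscr R_1(\Theta;X)\lesssim d\lambda_{mm}$, while both estimators, at any $\lambda\ge\lambda_{univ}$, satisfy*

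$$\sup_{\beta\in\Theta}E_{\beta,X}\|\widehat\beta-\beta\|_1\gtrsim d^{1/r}\lambda_{mm}.$$

These examples meet the growth conditions of Theorem 17 of YZ when $\alpha_0$ is a small constant. Rate minimaxity for $q=1>r$ does hold under their other conditions, namely (19), (c) and (d).

## 5. Discussion

In their Section 5, YZ leave open the case of $q>2$ with $\lambda_{mm}=o(\lambda_{univ})$. They also consider modifying the constraint in (2) to make $\beta$ feasible at small penalty levels. Theorem 6 shows that condition (19), which they used above the universal level, suffices for every finite $q\ge1$ and both unmodified estimators. The Dantzig selector may be run at $\lambda_{mm}$ itself.

The argument separates the noise from the design: Theorem 3 uses only the normalization of the columns, and (14) is deterministic. Theorem 3 does rely on symmetry and Gaussian concentration, and we make no claim for general sub-Gaussian errors.

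## Appendix A. Proofs

The first four proofs establish the main theorem. The last three concern Section 4.2.

**Proof of Theorem 1.** Fix $0<\gamma<1/2$ and an estimator $\delta$. Let $s=\lfloor k\rfloor$, $a=(1-\gamma)t$ and $m=s(1+\gamma^{-q})$. For $|S|=s$, the vector $\beta^S=a\sigma_n1_S$ lies in $\Theta$. Let $\widehat S=\{j:|\delta_j|>\gamma\lambda_{mm}\}$ if this set has at most $m$ elements, and let $\widehat S=\emptyset$ otherwise. Then

$$\|\delta-\beta^S\|_q^q\ge|S\setminus\widehat S|\,(1-2\gamma)^q\lambda_{mm}^q.\tag{22}$$

Indeed, in the first case each coordinate in $S\setminus\widehat S$ has error at least $(1-2\gamma)\lambda_{mm}$. In the second, more than $s\gamma^{-q}$ coordinates outside $S$ have error above $\gamma\lambda_{mm}$.

Draw $S$ uniformly among the sets of size $s$, and then $j$ uniformly from $S$. Generate $y$ from $\beta^S$ under the law $P$, and from $a\sigma_n1_{S\setminus\{j\}}$ under the law $P_0$. Under $P_0$, given $(S\setminus\{j\},y)$, the index $j$ is uniform on $p-s+1$ values. Thus, by (4),

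$$P_0\{j\in\widehat S\}\le m/(p-s+1)=O(e^{-t^2/2}).$$

The likelihood ratio is $dP/dP_0=\exp(aZ+a^2/2)$, where $Z=x_j'(y-X\beta^S)/(\sigma\sqrt n)$ is standard normal under $P$. On $\{Z\le\gamma t\}$ it is at most $e^{(1-\gamma^2)t^2/2}$. Hence

$$E_P|S\cap\widehat S|/s=P\{j\in\widehat S\}\le P\{Z>\gamma t\}+e^{(1-\gamma^2)t^2/2}P_0\{j\in\widehat S\}=O(e^{-\gamma^2t^2/2}),$$

uniformly in $X$ and $\delta$. By Markov's inequality and (22), the loss is at least $(1-\gamma)(1-2\gamma)^qs\lambda_{mm}^q$ with $P$-probability tending to one. For small $\gamma$, this eventually exceeds $ck\lambda_{mm}^q$. The supremum over $\Theta$ is at least the average over $S$, which proves (6). Letting $c\uparrow1$ gives the risk bound. ∎

The proof of Theorem 3 uses the following inequality. Both the statement and its proof are due to Maurey (1991).

**Lemma 10** *Let $F,G\ge0$ be Borel functions on $\mathbb R^n$ with $F(g)G(\tilde g)\le\exp(\|g-\tilde g\|^2/4)$ for all $g,\tilde g$. Then $EF\cdot EG\le1$ under $N(0,I_n)$.*

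**Proof.** The Prékopa–Leindler inequality (see Gardner, 2002) states that nonnegative Borel functions with $f_0(g)f_1(\tilde g)\le f((g+\tilde g)/2)^2$ for all $g,\tilde g$ satisfy $\int f_0\int f_1\le(\int f)^2$. The standard normal density satisfies $\varphi(g)\varphi(\tilde g)=\varphi((g+\tilde g)/2)^2e^{-\|g-\tilde g\|^2/4}$. Take $f_0=F\varphi$, $f_1=G\varphi$ and $f=\varphi$. ∎

**Proof of Theorem 3.** Let $U=X/\sqrt n$, with unit columns $u_j$. Let $v=v(g,\tau)$ be the least-norm minimizer of $\|g-Uv\|^2/2+\tau\|v\|_1$, so that $b=\sigma_nv(\varepsilon/\sigma,\tau)$. The residual $w=g-Uv$ satisfies the KKT conditions

$$|u_j'w|\le\tau,\qquad v_j\,u_j'w=\tau|v_j|.$$

Let $(\tilde v,\tilde w)$ correspond to a second input $(\tilde g,\tilde\tau)$. These conditions give

$$D_j:=(v_j-\tilde v_j)\,u_j'(w-\tilde w)\ge(\tau-\tilde\tau)(|v_j|-|\tilde v_j|).\tag{23}$$

The vector $g-\tilde g$ is the sum of $w-\tilde w$ and $U(v-\tilde v)$, whose inner product is $\sum_iD_i$. Therefore

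$$\|g-\tilde g\|^2\ge\|w-\tilde w\|^2+2\sum_iD_i,\qquad\|g-\tilde g\|^2\ge4\sum_iD_i.\tag{24}$$

For (8), take $\tilde\tau=\tau$, so that every $D_i\ge0$. Let $H=\{g:v_j(g,\tau)>x\}$. Since $v$ is odd in $g$, we have $-H=\{g:v_j(g,\tau)<-x\}$. If $g\in H$ and $\tilde g\in-H$, then $u_j'(w-\tilde w)=2\tau$ and $D_j\ge4\tau x$. The first inequality in (24) gives

$$\|g-\tilde g\|^2\ge4\tau^2+8\tau x.$$

Lemma 10 with $F=e^{\tau^2+2\tau x}I_H$ and $G=I_{-H}$ yields $P(H)P(-H)\le e^{-\tau^2-2\tau x}$. The two probabilities are equal, and (8) follows.

For (9), take $\tilde\tau=\tau-1/\tau$, so that $\tilde\tau\ge\tau/2$ and $\tilde\tau^2\ge\tau^2-2$. By (23) and the second inequality in (24),

$$(\|v\|_1-\|\tilde v\|_1)/\tau\le\|g-\tilde g\|^2/4.$$

Apply Lemma 10, then Jensen's inequality, and then (8) at level $\tilde\tau$, integrated over $x$:

$$\log Ee^{\|v\|_1/\tau}\le-\log Ee^{-\|\tilde v\|_1/\tau}\le\frac{E\|\tilde v\|_1}\tau\le\frac{2pe^{-\tilde\tau^2/2}}{\tau\tilde\tau}\le\frac{4e\nu}{\tau^2}.$$

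Since $4e<11$, this proves (9). ∎

**Proof of Theorem 4.** Let $h=\widehat\beta-\beta^*$. Both estimators satisfy the constraint in (2), so (7) gives the first part of (16). Next,

$$\|\widehat\beta\|_1\le\|\beta^*\|_1+\alpha\|h\|_1.$$

For the Dantzig selector, this holds because $\beta^*$ is feasible. For the Lasso, it holds because, by convexity and (7), the quadratic term in (1) decreases by at most $\lambda_0\|h\|_1$ from $\beta^*$ to $\widehat\beta$. The triangle inequality on $J$ and on $J^c$ gives

$$\|\widehat\beta\|_1\ge\|\beta^*\|_1+\|h\|_1-2\|h_J\|_1-2\|\beta^*_{J^c}\|_1.$$

The last two displays prove the second part of (16).

If $0<\|h\|_1\le(1+\xi)\|h_J\|_1$, then $\|h\|_q\le\Delta$ by (10). Otherwise (16) gives $\|h\|_1\le2\xi^*(\rho+\|b\|_1)$, also when $J=\emptyset$, and so

$$\|h\|_q\le M_q\big(2\lambda,2\xi^*(\rho+\|b\|_1)\big)\le(1+\|b\|_1/\rho)\Delta.$$

Since $\widehat\beta-\beta=h+b$, we obtain (14).

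Integrating (8) gives $E\|b\|_q^q\le2\nu\,\Gamma(q+1)(\lambda_0/\tau^2)^q$. By (9), $P\{\|b\|_1/\lambda_0>11\nu/\tau^2+x\}\le e^{-x}$, so

$$(E\|b\|_1^q)^{1/q}\le\lambda_0\big\{11\nu/\tau^2+\Gamma(q+1)^{1/q}\big\}.$$

Minkowski's inequality and $\Gamma(q+1)\le q^q$ now give (15). ∎

**Proof of Theorem 6.** (i) Let $\beta\in\Theta$. If $r<1$, let $J$ index its $d$ largest entries in absolute value. Then $\|\beta_{J^c}\|_\infty\le Rd^{-1/r}$, so $\|\beta_{J^c}\|_1\le R^r(Rd^{-1/r})^{1-r}=\rho$. If $r=1$, the same bound holds with $J=\emptyset$.

We have $\rho=d(k/d)^{1/r}\lambda_{mm}\asymp k\lambda_{mm}$, and $\nu=kt^r$ by (4). Let $\mathcal E^q$ denote the maximum risk. By (15),

$$\mathcal E\le\{1+O(t^{r-2}+1/k)\}\Delta+O(t^{r/q-2})\,k^{1/q}\lambda_{mm}.$$

We may assume $\Delta<\infty$. The last term is $o(\mathcal E)$ by Theorem 1, which proves (18).

(ii) Apply part (i) with $s$ in place of $d$. By (17) and (19), $\Delta\lesssim k^{1/q}\lambda_{mm}$. Thus $\mathscr R_q(\Theta;X)\le\mathcal E^q\lesssim k\lambda_{mm}^q$. Markov's inequality gives $Q_\gamma^*\le Q_\gamma(\widehat\beta)\le\mathcal E^q/\gamma$. Theorem 1 bounds both $\mathscr R_q(\Theta;X)$ and $Q_\gamma^*$ from below by $(1+o(1))k\lambda_{mm}^q$. Finally, $k\lambda_{mm}^q=R^r\lambda_{mm}^{q-r}$. ∎

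**Proof of Proposition 7.** Write $K_q=K_q(d)$, and note that $K_1\le1$.

(a) Hölder's inequality gives $K_q\le\max(1,K_m)$. Let $s=\lfloor cd\rfloor$, where the constant $0<c<1$ satisfies $(1+\xi)c^{1-1/m}K_m<1$. For $u$ in the cone defining $CIF_q^*(\xi,s)$, (17) gives

$$\|u\|_1\le(1+\xi)s^{1-1/m}\|u\|_m<\max\big(d\|\Sigma u\|_\infty,\|u\|_1\big).$$

Hence $\|u\|_1<d\|\Sigma u\|_\infty$, and (17) yields $CIF_q^*(\xi,s)\ge(s/d)^{1/q}/K_q$.

(b) Sort the entries of $u$ by decreasing absolute value into blocks $A=A_0,A_1,\ldots$ of size $d$. The last block may be shorter; it can be padded with zeros because eventually $2d\le p$. From $u_A=\Sigma_A^{-1}(\Sigma u)_A-\sum_{i\ge1}\Sigma_A^{-1}\Sigma_{A,A_i}u_{A_i}$ we get

$$d^{-1/q}\|u\|_q\le\eta_{q,d}\|\Sigma u\|_\infty+(1+\kappa_{q,d})\sum_{i\ge1}\|u_{A_i}\|_\infty.\tag{25}$$

As in Candès and Tao (2007), $\|u_{A_i}\|_\infty\le\|u_{A_{i-1}}\|_1/d$. Hence $K_q\le1+\eta_{q,d}+\kappa_{q,d}$. This suffices when $r=1$, and (a) applies when $q>1$.

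(c) Here $\eta_{2,d}\le1/c_*$ and $\kappa_{2,d}\le c^*/c_*$. Thus $K_2=O(1)$, and (a) applies.

(d) The inequality $\|(\Sigma u)_A\|\le d^{1/2}\|\Sigma u\|_\infty$ gives

$$M^*_{q,relax}\ge M_q(d^{-1/2},d^{1/2})=d^{1/q-1/2}K_q\ge K_q.$$

For $u$ in the cone defining $CIF_q^*(\xi,s)$, let $J\subset A$ index its $s$ and $d$ largest entries. Then $\|u_{J^c}\|_1\le\xi\|u_J\|_1<\xi d^{1/2}\|u_A\|$. Hence $CIF^*_{q,relax}\le(d/s)^{1/q}CIF_q^*(\xi,s)$. ∎

**Proof of Corollary 8.** (i) Since $p/d\ge p^{1-c_0}\to\infty$, (4) gives $t\to\infty$ and

$$\lambda_{mm}/\alpha_0\le\lambda\lessapprox\bar\lambda:=\lambda_{mm}/(\alpha_0\sqrt{1-c_0}).$$

Thus Theorem 6 applies. By the monotonicity and homogeneity of $M_q$, we may replace $\lambda$ by $\bar\lambda$ on the right of (18). Now factor $2d^{1/q}\bar\lambda=C_1k^{1/q}\lambda_{mm}$ out of $\Delta$. Since $R/(d^{1/r}\bar\lambda)=C_2$, this gives (21).

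(ii) Since $1\le\phi=O(1)$, we eventually have $\lambda_{mm}\le\alpha\lambda\lesssim\lambda_{mm}$. Apply Theorem 6 (ii). ∎

**Proof of Proposition 9.** Let $t$ solve $t^re^{t^2/2}=d$ and put $R=d^{1/r}t\sigma_n$. Then $k=d$ and $\lambda_{mm}\asymp\lambda_{univ}$. Let $N=p-2$. In $\mathbb R^n$, take unit vectors $w_1,\ldots,w_N$ forming a regular simplex centered at zero, and orthonormal vectors $f_1,f_2$ orthogonal to them. Let $X=\sqrt n\,U$, where

$$u_j=(4f_1+3w_j)/5\quad(j\le N),\qquad u_{p-1},u_p=(3f_1\pm4f_2)/5.$$

*The design condition.* If $\|v\|_0\le d\le N/2$, then

$$\Big\|\sum_{j\le N}v_jw_j\Big\|^2=\frac{N\sum_{j\le N}v_j^2-(\sum_{j\le N}v_j)^2}{N-1}$$

is within a factor 2 of $\sum_{j\le N}v_j^2$. Hence $\sum_{j\le N}|v_j|\lesssim\sqrt d\,\|Uv\|$. The $f_1$ and $f_2$ components of $Uv$ then give the same bound for $|v_{p-1}\pm v_p|$. Thus

$$\|v\|_1\lesssim\sqrt d\,\|Uv\|\qquad\text{whenever }\|v\|_0\le d.\tag{26}$$

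For $v$ supported on $A$, we have $\|Uv\|^2\le\|v\|_1\|\Sigma_Av_A\|_\infty$, so $\eta_{1,d}=O(1)$.

Next let $z$ be supported on $B$ with $\|z\|_\infty\le1$. Then $Uz$ is within $O(\sqrt d)$ of $\theta f_1$ for some $|\theta|\le d$. So is $Uv^0$, where $v^0$ equals $5\theta/(4|A'|)$ on $A'=A\cap\{1,\ldots,N\}$ and vanishes elsewhere. Let $v$ be supported on $A$ with $v_A=\Sigma_A^{-1}\Sigma_{A,B}z_B$. Then $U(v-v^0)$ is an orthogonal projection of $Uz-Uv^0$. By (26), $\|v\|_1\le\|v^0\|_1+O(d)=O(d)$. Hence $\kappa_{1,d}=O(1)$.

*The minimax risk.* Let $\delta$ be a measurable minimizer of $\|X'(y-Xv)\|_\infty$ over the compact set $\Theta$, and let $u=\delta-\beta$. Then $\|\Sigma u\|_\infty\le2\|X'\varepsilon/n\|_\infty$, whose expectation is $O(\lambda_{mm})$. Also $\|u\|_r^r\le2R^r$, so the blocks in (25) satisfy $\|u_{A_i}\|_\infty\le(2/i)^{1/r}\lambda_{mm}$. These bounds are summable because $r<1$. Thus $E\|u\|_1\lesssim d\lambda_{mm}$ uniformly over $\Theta$.

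*The two estimators.* Let $\beta\in\Theta$ have its last two entries equal to $\mu=2^{-1/r}R$ and the others zero. Let $\beta^\circ$ have its first $N$ entries equal to $3\mu/(2N)$ and the others zero. Then $X\beta^\circ=X\beta$. The event $\|X'\varepsilon/n\|_\infty\le\lambda$ has probability tending to one. On this event, comparison with $\beta^\circ$ in (1) or (2) gives

$$2\mu-\|\widehat\beta-\beta\|_1\le\|\widehat\beta\|_1\le3\mu/2+\|\widehat\beta-\beta\|_1.$$

Hence $\|\widehat\beta-\beta\|_1\ge\mu/4\asymp d^{1/r}\lambda_{mm}$. ∎
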